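# Quantizing for Unknown Costs: No Surrogate Loss Guarantees the Minimax Rate, but a Transport Criterion Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the number of classes $k$. The regret of an $m$-level quantizer is the largest increase in Bayes risk that it causes, over all cost matrices with entries in $[0,1]$. For large $m$ and every surrogate loss bounded below, we construct a distribution on which an optimal quantizer for that loss has regret at least of order $m^{-(k+1)/(k(k-1))}$. This quantizer is the only optimal one when the loss induces a strictly convex divergence. We then give an explicit criterion, based on optimal transport, whose maximizers among randomized quantizers have regret $O(m^{-2/(k-1)})$ on every distribution. This is the minimax rate.

## 1 Introduction

In multi-class classification we predict a label $Y\in\{1,\dots,k\}$ from an observation $X$. Often the classifier receives only the output $Z\in\{1,\dots,m\}$ of a quantizer $q$, as in decentralized detection [Tsi93]. A standard way to choose $q$ is to minimize the quantized Bayes risk $R_\Phi(q)$ of a surrogate loss $\Phi$. This is the same as maximizing a generalized $f$-divergence between the quantized class distributions.

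Two losses order all quantizers alike, under all distributions, exactly when their functions $f$ agree up to a positive factor and an affine term. This characterization of universal equivalence is due to [NWJ09] for two classes. The multi-class version is the main theorem of the report [Rep], which is our starting point, and is developed in [DKR18]. It implies that a suitable hinge loss selects the same quantizers as the 0-1 loss.

That guarantee concerns one prior and one set of costs, but a sensor is often built before either is known. By the characterization, no loss orders quantizers correctly for all costs. We therefore ask how close a single loss can come. We measure this by the *regret* of the selected quantizer: the largest increase in Bayes risk that it causes, over all bounded cost matrices.

A classical volume argument shows that no method can guarantee regret below order $m^{-2/(k-1)}$. For the logarithmic loss, [KT17] shows that $m$ levels lose only $O(m^{-2/(k-1)})$ mutual information, which gives regret $O(m^{-1/(k-1)})$ by Pinsker's inequality. The high-resolution analyses in [Poo88, GH03, BP26] and the mismatch bounds in [GLP08] fix a distribution and a regular distortion measure as $m$ grows. None of these results decides whether a well-chosen loss could guarantee the rate of the volume bound.

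We show that no loss can. Every loss, even a nonsmooth one tuned to $m$, has an optimal quantizer with regret at least of order
$$m^{-\frac{k+1}{k(k-1)}}=m^{1/k}\cdot m^{-\frac{2}{k-1}}$$
on some distribution. We also show that the factor $m^{1/k}$ disappears outside the class of $f$-divergences. We give an explicit function of the joint law of $(Y,Z)$ that satisfies the data processing inequality, and whose maximizers among randomized quantizers always have regret $O(m^{-2/(k-1)})$. All results concern population quantities with $k$ fixed. We do not address the cost of computing the quantizers.

## 2 Generalized $f$-divergences and Jensen gaps

Throughout, $k\ge2$,
$$d=k-1,\qquad \beta=\frac{k+1}{k(k-1)}=\frac{d+2}{d(d+1)},$$
and $c,C$ denote positive constants that depend only on $k$. We write $\|x\|$ for the Euclidean norm, $|A|$ for volume, and $\mathbb E[W;S]$ for $\mathbb E[W1_S]$.

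An $m$-level quantizer is a Markov kernel from $\mathcal X$ to $\{1,\dots,m\}$. Let $P_y$ be the conditional distribution given $Y=y$, and let $\pi$ be the prior. For convex $f:(0,\infty)^d\to\mathbb R$, the quantized divergence is
$$D_f(q)=\sum_{j=1}^m f\left(\frac{P_1(Z=j)}{P_k(Z=j)},\dots,\frac{P_{k-1}(Z=j)}{P_k(Z=j)}\right)P_k(Z=j).$$
We use it only when the likelihood ratios lie in $[1/2,3/2]$, and we omit levels of probability zero.

A loss $\Phi=(\Phi_1,\dots,\Phi_k)$ may have any decision set. We assume only that it is bounded below and finite at some decision. Minimizing the risk separately on each level gives $R_\Phi(q)=-D_f(q)$, where
$$f(t)=\sup_\alpha\Big\{-\pi_k\Phi_k(\alpha)-\sum_{y=1}^{d}\pi_y\Phi_y(\alpha)t_y\Big\}.\tag{1}$$
This is Proposition 3.1 of [Rep], up to an additive constant.

Let $Q=[-1/2,1/2]^d$, and let $F$ be convex on a neighborhood of $Q$. For a measure $\mu$ on $Q$ with mass $w$ and mean $\bar x$, define its *gap*
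$$\Gamma_F(\mu)=\int F\,d\mu-wF(\bar x)=\min_{\ell}\int(F-\ell)\,d\mu.\tag{2}$$
The minimum is over affine functions $\ell\le F$ on $Q$, and a support function at $\bar x$ attains it. By (2), the gap is nonnegative, homogeneous, monotone and superadditive in $\mu$. In particular, two points $x,y$ with weights $w,w'$ have gap at least $\min(w,w')J(x,y)$, where
$$J(x,y)=F(x)+F(y)-2F\Big(\frac{x+y}2\Big).$$

The *total gap* of a partition is the sum of the gaps of its cells. The next lemma lets us prescribe the best partition.

**Lemma 2.1.** *Let finitely many weighted points of $Q$ be grouped into $m$ clusters. Suppose each cluster has gap at most $\sigma$, and any two points from different clusters have gap greater than $6\sigma$. Then the clusters uniquely minimize the total gap among partitions into at most $m$ cells.*

## 3 Correspondence between regret and threshold tests

For a cost matrix $L\in[0,1]^{k\times k}$, let $R_L(q)$ and $R_L^*$ be the smallest values of $\mathbb E L(\hat Y,Y)$ over classifiers based on $Z$ and on $X$, respectively. Define
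$$\operatorname{Reg}(q)=\sup_L\big(R_L(q)-R_L^*\big).$$
Let $\eta=(\mathbb P(Y=y\mid X))_{y\le d}$ and $\bar\eta=\mathbb E[\eta\mid Z]$ be the posteriors before and after quantization. For a unit vector $e\in\mathbb R^d$ and $\tau\in\mathbb R$, put
$$\xi=\langle e,\eta\rangle-\tau,\qquad \zeta=\langle e,\bar\eta\rangle-\tau .\tag{3}$$
Note that $\xi\le2$ whenever $\zeta\le0$.

**Proposition 3.1.** *Every quantizer satisfies $\operatorname{Reg}(q)\le C\sup_{e,\tau}\mathbb E[\xi_+;\zeta\le0]$.*

**Proof.** The conditional cost of a decision $a$ is an affine function $\ell_a$ of the posterior, with gradient of norm at most $\sqrt d$. The best decision $a$ at $\bar\eta$ satisfies $\ell_a(\bar\eta)\le\ell_b(\bar\eta)$ for all $b$. Hence
$$R_L(q)-R_L^*\le\sum_{a\ne b}\mathbb E\big[(\ell_a(\eta)-\ell_b(\eta))_+;\ \ell_a(\bar\eta)\le\ell_b(\bar\eta)\big].$$
Each term is zero or at most $2\sqrt d$ times the stated supremum. $\square$

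For the lower bound we use finite distributions. A *configuration* is a finite list of points $x_a\in Q$ with weights $w_a\ge0$, such that $\sum w_a=1$ and $\sum w_ax_a=0$. Given $\rho\in(0,1]$, it defines distributions on its index set by
$$P_k(a)=w_a,\qquad P_y(a)=w_a(1+\rho x_{a,y})\quad(y\le d).\tag{4}$$

**Proposition 3.2.** *Consider deterministic quantizers of the distributions (4).*

*(a) Maximizing $D_f(q)$ is the same as minimizing the total gap for $F(x)=f(\mathbf 1+\rho x)$.*

*(b) Let $g(x)=(x_i-\tau)_+$, with $|\tau|\le1/2$. There is a prior $\pi'$ with $\max_y\pi'_y\le(1+2\rho)\min_y\pi'_y$ under which quantization increases the Bayes error by at least $\rho/(3k)$ times the total gap for $g$.*

**Proof.** A cell with weight $w$ and mean $\bar x$ has likelihood ratios $\mathbf 1+\rho\bar x$. It contributes $wF(\bar x)$ to $D_f(q)$, which proves (a).

For (b), take $\pi'_i=\pi'_k/(1+\rho\tau)$ and $\pi'_y=\pi'_k/(1+\rho/2)$ for $y\ne i,k$. Ratios of entries are at most $(1+\rho/2)/(1-\rho/2)\le1+2\rho$, so $\pi'_i\ge1/(3k)$. The cell contributes $w(\pi'_k+\rho\pi'_i\,g(\bar x))$ to the probability of correct classification. Summing over cells gives the claim. $\square$

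## 4 Lower bound for all surrogate losses

Our first theorem applies to every universal equivalence class, with the same constants.

**Theorem 4.1.** *For each $k\ge2$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $\rho\in(0,1]$, and let $f:(0,\infty)^{k-1}\to\mathbb R$ be convex. Then there exist*

- *distributions $P_1,\dots,P_k$ on at most $2m$ points,*
- *an $m$-level quantizer $q$ that maximizes $D_f$, and*
- *a prior $\pi'$ with $\max_y\pi'_y\le(1+2\rho)\min_y\pi'_y$,*

*such that $q$ increases the Bayes error under $\pi'$ by at least*
$$c\,\rho\,m^{-\frac{k+1}{k(k-1)}}.$$
*If $f$ is strictly convex, then $q$ is the only maximizer, up to relabeling the levels.*

The proof is in the appendix. We place pairs of points across a decision boundary, so that $f$ gains little from separating a pair. We then occupy the remaining levels with light points that $f$ prefers to keep apart. The main difficulty is to find such points when $f$ has no smoothness or curvature bounds.

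**Remark** Since $c$ does not depend on $f$, the loss may be chosen with knowledge of $m$ and of the design prior. Without strict convexity, the conclusion cannot cover all maximizers: for affine $f$, every quantizer is one.

**Definition** An $m$-level quantizer is *nearly optimal* for a criterion if its value is within
$$\lambda=m^{-1-2/d}$$
of the optimum over $m$-level quantizers.

A short calculation, using the method of [GLP08], confirms that the exponent in Theorem 4.1 cannot be lowered.

**Proposition 4.2.** *Let $\Phi_y(\alpha)=\|\alpha-e_y\|^2$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$ and $e_k=0$. For every distribution, every nearly optimal quantizer for $R_\Phi$ has $\operatorname{Reg}(q)\le Cm^{-\beta}$.*

## 5 A rate-optimal design criterion

To pass the bound of Theorem 4.1, we need a criterion that is not the Bayes risk of a loss.

**Definition** The *transport criterion* of a quantizer is
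$$V(q)=\max\ \mathbb E\|\bar\eta+U\|^2,$$
where the maximum is over all couplings of $\bar\eta$ with a uniform random point $U$ of $[0,1]^d$.

Like $R_\Phi(q)$, this depends only on the joint law of $(Y,Z)$. Up to a constant, it is the negative quadratic risk plus twice $\max\mathbb E\langle\bar\eta,U\rangle$. The last quantity is the maximal correlation functional, studied as a multivariate risk measure in [EGH12].

**Proposition 5.1.** *If $q'$ is obtained by passing the output of $q$ through a Markov kernel, then $V(q')\le V(q)$.*

**Proof.** Realize the optimal coupling for $q'$ by drawing $U$ from its output $Z'$ alone. The posterior of $q'$ then equals $\mathbb E[\bar\eta\mid Z',U]$, and Jensen's inequality applies. $\square$

**Example** Let $k=2$, and let $\bar\eta_1,\bar\eta_2$ be independent copies of $\bar\eta$. The optimal coupling is monotone, so $\max\mathbb E[\bar\eta U]=\pi_1/2+\mathbb E|\bar\eta_1-\bar\eta_2|/4$. The area under the ROC curve of the quantized observation is $1/2+\mathbb E|\bar\eta_1-\bar\eta_2|/(4\pi_1\pi_2)$. Thus
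$$V(q)=2\pi_1\pi_2\,\mathrm{AUC}(q)-\mathbb E[\bar\eta(1-\bar\eta)]+\text{constant}.$$
A related area criterion, for error exponents, appears in [GH03].

**Theorem 5.2.** *For each $k\ge2$ there is a constant $C$ such that, for every distribution of $(X,Y)$ and every $m\ge1$, every nearly optimal $m$-level quantizer for $V$ satisfies*
$$\operatorname{Reg}(q)\le C\,m^{-2/(k-1)}.$$

The proof is in the appendix. Optimality here is among Markov kernels. If the $P_y$ are atomless, deterministic quantizers produce the same joint laws of $(Y,Z)$ [DWW51], so it suffices to optimize over those.

**Example** The classical volume argument shows that this rate cannot be improved. Let the posterior be uniform on the simplex. Balls of radius $r$ around the $m$ values of $\bar\eta$ contain $\eta$ with probability at most $Cmr^d$. Therefore $\mathbb E\|\eta-\bar\eta\|^2\ge cm^{-2/d}$ for every quantizer.

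Take $L(i,y)=\tau1\{y\ne i\}$ and $L(a,y)=(1-\tau)1\{y=i\}$ for $a\ne i$. Then
$$R_L(q)-R_L^*=\mathbb E(\eta_i-\tau)_+-\mathbb E(\bar\eta_i-\tau)_+ .$$
The integral of this over $\tau\in[0,1]$ is $\frac12\mathbb E(\eta_i-\bar\eta_i)^2$. Summing over the coordinates $i$ gives $\operatorname{Reg}(q)\ge cm^{-2/d}$.

We can now compare the two kinds of criteria on the same distribution. Apply Theorem 4.1 to (1) with $\rho=1$, and use the cost matrix $L(a,y)=\frac k3\pi'_y1\{a\ne y\}$.

**Corollary 5.3.** *Let $m\ge m_0$, and let $\Phi$ be any loss that is bounded below and finite at some decision. There are a distribution with uniform prior and an $m$-level minimizer $q_\Phi$ of $R_\Phi$ such that*
$$\operatorname{Reg}(q_\Phi)\ge c\,m^{1/k}\,m^{-2/(k-1)},$$
*whereas every nearly optimal quantizer for $V$ has regret at most $Cm^{-2/(k-1)}$.*

## Appendix A

**Proof of Lemma 2.1** Take a partition into at most $m$ nonempty cells. Let $n_A$ be the number of clusters meeting the cell $A$, and put $r=\sum_A(n_A-1)$. Let $s$ be the number of clusters meeting several cells. Since $\sum_An_A\ge m+s$, we have $r\ge s$. If $r=0$, the partition is therefore the cluster partition.

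Suppose $r\ge1$. A cluster that is not a cell either meets several cells or lies in a cell with $n_A\ge2$. There are at most $s+2r\le3r$ such clusters, and their gaps sum to at most $3r\sigma$.

Each cell contains $\lfloor n_A/2\rfloor\ge(n_A-1)/2$ disjoint pairs of points from different clusters. By superadditivity, the cells with $n_A\ge2$ have total gap greater than $3r\sigma$. So this partition is strictly worse than the cluster partition. $\square$

For Theorem 4.1 we need a substitute for the Hessian of $F$. For $z\in Q$ and $\delta>0$, define
$$M_\delta(z)=\{u:\ z\pm u\in Q,\ J(z+u,z-u)\le\delta\}.$$
This set is compact, convex and symmetric. By convexity,
$$M_\delta(z)\subset M_{s\delta}(z)\subset sM_\delta(z)\qquad(s\ge1).$$
If $\ell$ supports $F$ at $z$, then $0\le F-\ell\le\delta$ on $z+M_\delta(z)$.

These sets are projections of Macbeath regions of the epigraph of $F$. The next lemma is a version of the standard containment properties of such regions [ELR70, BL88].

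**Lemma A.1.** *Write $M=M_\delta$.*

*(a) If $x\in z+\frac12M(z)$, then $\frac14M(z)\subset M(x)$.*

*(b) If $z+\frac18M(z)$ meets $\tilde z+\frac18M(\tilde z)$, then $z+M(z)\subset\tilde z+19M(\tilde z)$.*

*(c) If $J(x,y)\le\delta$ and $z=(x+y)/2$, then $\frac13M(x)\subset M(z)$.*

**Proof.** (a) For $u\in\frac12M(z)$, both $x\pm u$ lie in $z+M(z)$. Hence $J(x+u,x-u)\le2\delta$, and $u\in2M(x)$.

(b) Let $p$ be a common point. By (a), both $M(z)$ and $M(\tilde z)$ lie in $4M(p)$. So $\tilde z\in p+\frac12M(p)$, and (a) gives $M(p)\subset4M(\tilde z)$. Therefore
$$z+M(z)\subset p+\tfrac98M(z)\subset\tilde z+\big(\tfrac18+18\big)M(\tilde z).$$

(c) For $u\in M(x)$, the point $z\pm u/2$ is the midpoint of $x\pm u$ and $y$. Thus
$$F(z+u/2)+F(z-u/2)\le F(x)+F(y)+\delta/2\le2F(z)+3\delta/2,$$
so $u/2\in\frac32M(z)$. $\square$

The following lemma uses the device of Dudley [Dud74], which discretizes position and slope together.

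**Lemma A.2.** *Let $0<t\le1$. Up to a null set, $z+\frac18M_\delta(z)$ can be partitioned into at most $Ct^{-d}$ sets $A$ with $\Gamma_F(A)\le Ct^2\delta|A|$. Here $A$ carries Lebesgue measure.*

**Proof.** We may assume $|M_\delta(z)|>0$. By John's theorem, after an affine change of coordinates, $z=0$ and $M_\delta(z)$ lies between the balls of radii $1$ and $\sqrt d$. Put $G=(F-\ell)/\delta$, where $\ell$ supports $F$ at $z$. Then $0\le G\le1$ on $M_\delta(z)$. Almost everywhere on $\frac18M_\delta(z)$, the gradient of $G$ exists and has norm at most $8/7$.

Group the points $x$ by the grid cube of side $t$ that contains $x+\nabla G(x)$. There are at most $Ct^{-d}$ groups. For $x,y$ in one group,
$$
\begin{aligned}
G(x)-G(y)-\langle\nabla G(y),x-y\rangle&\le\langle\nabla G(x)-\nabla G(y),x-y\rangle\\
&\le\tfrac14\|x+\nabla G(x)-y-\nabla G(y)\|^2\le dt^2/4 .
\end{aligned}
$$
Now use the tangent at $y$ in (2). $\square$

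**Proposition A.3.** *Let $F$ be strictly convex and let $m\ge m_0(k)$. There are a configuration grouped into $m$ clusters of one or two points, an index $i$, and $\tau\in[-1/2,1/2]$ such that:*

*(a) the clusters uniquely minimize the total gap for $F$ among partitions into at most $m$ cells;*

*(b) their total gap for $(x_i-\tau)_+$ is at least $cm^{-\beta}$.*

**Proof.** Set
$$t=m^{-1/(d(d+1))},\qquad h=t^{d+2}=m^{-\beta},\qquad n=h^{-d}=mt^{-d},$$
$$\omega=3^{-d}/4,\qquad \alpha=2^{-d}\omega^2/m .$$
Note that $hn=mt^2\ge1$, and that $t\to0$ as $m\to\infty$. Every requirement below that $m$ be large depends only on $k$.

*Step 1: the scale.* Let $\Omega_\delta$ be the union of the sets $z+M_\delta(z)$ with $|M_\delta(z)|\ge\alpha$. It is compact, because $M_\delta$ has a compact graph and hence upper semicontinuous volume.

The set $\Omega_\delta$ increases with $\delta$. It is empty for small $\delta$, by strict convexity, and equals $Q$ for large $\delta$. Fix $\delta$ with
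$$|\Omega_\delta|\le\omega<|\Omega_{2\delta}|.$$

Choose a maximal disjoint family of sets $B_j=z_j+\frac18M_{2\delta}(z_j)$ with $|M_{2\delta}(z_j)|\ge\alpha$. It has at most $8^d/\alpha\le Cm$ members. By Lemma A.1(b), their union $B$ has volume at least $v=152^{-d}\omega$.

*Step 2: a partition that resists merging and splitting.* By Lemma A.2, $B$ has a partition into at most $Cn$ cells with total gap at most $Ct^2\delta$. Put $\kappa=t^2\delta/n$. Among finite measurable partitions of $B$, choose one for which
$$\sum_A\big(\Gamma_F(A)+\kappa\big)$$
is within $\kappa/2$ of its infimum. It has at most $C_1n$ cells and total gap at most $Ct^2\delta$. Merging two cells raises the total gap by at least $\kappa/2$. Splitting a cell in two lowers it by at most $3\kappa/2$.

Let $x_A$ be the centroid of $A$. The cost of merging $A$ and $A'$ is the gap of their weighted centroids. Hence, for distinct cells and every affine $\ell\le F$,
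$$|A|(F-\ell)(x_A)+|A'|(F-\ell)(x_{A'})\ge\kappa/2.\tag{5}$$

Call $A$ *good* if $|A|\ge v/(4C_1n)$ and $\Gamma_F(A)\le\delta|A|$. The other cells have total volume at most $v/4+Ct^2$. For large $m$, the good cells therefore have total volume at least $v/2$, and each satisfies
$$3\kappa\le\delta|A|.\tag{6}$$

*Step 3: a pair for each good cell.* Let $x$ be uniform on a good cell $A$, and let $b$ be its vector of coordinate medians. At least half of $A$ lies outside the cube of volume $|A|/2$ centered at $b$. So some coordinate $i=i(A)$ has $\mathbb E|x_i-b_i|\ge c_1h$.

Cut $A$ at $x_i=b_i$. The halves have centroids $x_A\pm u_A$, where $u_{A,i}=\mathbb E|x_i-b_i|\ge c_1h$. The bound on splitting gives
$$J_A:=J(x_A+u_A,x_A-u_A)\le3\kappa/|A|.\tag{7}$$

Put $\theta=1/100$ and $x_A^\pm=x_A\pm\theta u_A$. For now, give both points weight $|A|$. By convexity, this pair has gap at most $\theta|A|J_A\le3\theta\kappa$.

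Let $G=F-\ell$ for any affine $\ell\le F$. Since $G\ge0$, we have $G(x_A\mp u_A)\le2G(x_A)+J_A$. Also $(1+\theta)x_A=x_A^\pm+\theta(x_A\mp u_A)$. Convexity gives
$$G(x_A^\pm)\ge(1-\theta)G(x_A)-\theta J_A .$$
By (2), (5) and (7), two points from different pairs have gap at least
$$(1-\theta)\kappa/2-6\theta\kappa>6\cdot3\theta\kappa.\tag{8}$$

*Step 4: a common threshold.* Put $\epsilon=\theta c_1h$. For each good cell, let $\tau(A)$ be a multiple of $\epsilon$ nearest to $x_{A,i(A)}$. With $i=i(A)$ and $\tau=\tau(A)$,
$$x^-_{A,i}\le\tau-\epsilon/2,\qquad x^+_{A,i}\ge\tau+\epsilon/2.\tag{9}$$
In particular $|\tau|\le1/2$, so $(i,\tau)$ takes at most $C/h$ values. One value is shared by good cells of total volume at least $c_2h$. Fix that value, and take a minimal subfamily $\mathcal A$ of these cells with total volume $W\ge c_2h$. Its size $N$ satisfies
$$N\le1+Chn\le Cmt^2.$$

Keep only the pairs with $A\in\mathcal A$, and change the weight of $x_A^\pm$ to $\gamma|A|/W$. Put $\sigma=3\theta\gamma\kappa/W$. Each pair now has gap at most $\sigma$. By (8), points from different pairs have gap greater than $6\sigma$. Since $\kappa/h=\delta/m$, we can fix a constant $\gamma\le1/16$, depending only on $k$, such that
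$$6\sigma\le\delta/(8m).\tag{10}$$

For the function $(x_i-\tau)_+$, the gap of a pair is its common weight times $\min(x^+_{A,i}-\tau,\ \tau-x^-_{A,i})$. By (9), these gaps sum to at least $\gamma\epsilon/2\ge ch$. This will give (b).

*Step 5: few points are close to the pairs.* Call $x,y\in Q$ *close* if $J(x,y)\le\delta$. We claim that, for each $x=x_A^\pm$, the points of $Q\setminus\Omega_\delta$ close to $x$ have volume at most $C\alpha$.

We first bound $|M_\delta(x)|$ from below. Let $p_j=|A\cap B_j|/|A|$, choose $u_j\in\frac14M_{2\delta}(z_j)$, and put $u=\sum_jp_ju_j$. By Lemma A.1(a), $u_j\in M_{2\delta}(y)$ for every $y\in B_j$. Averaging over $y\in A$ shows that $x_A\pm u\in Q$ and
$$F(x_A+u)+F(x_A-u)\le\frac2{|A|}\int_AF+2\delta\le2F(x_A)+4\delta .$$
Thus $M_{4\delta}(x_A)$ contains the Minkowski combination $\sum_jp_j\cdot\frac14M_{2\delta}(z_j)$. The Brunn–Minkowski inequality gives $|M_{4\delta}(x_A)|\ge4^{-d}\alpha$, so $|M_\delta(x_A)|\ge16^{-d}\alpha$. By (6) and (7), $u_A\in M_\delta(x_A)$. Lemma A.1(a) now shows that $K=\frac13M_\delta(x)$ has volume at least $192^{-d}\alpha$.

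Suppose $y\notin\Omega_\delta$ is close to $x$, with $y\ne x$. Put $z=(x+y)/2$ and $u=(y-x)/2$. Since $y\in z+M_\delta(z)$, we have $|M_\delta(z)|<\alpha$. The set $M_\delta(z)$ contains $\pm u$, and it contains $K$ by Lemma A.1(c). In particular $|K|<\alpha$.

Let $R$ be the length of $u$ in the norm with unit ball $K$. The sets
$$\tfrac12K+\big(j/R-\tfrac12\big)u,\qquad j=0,\dots,\lfloor R\rfloor,$$
lie in $M_\delta(z)$ and have disjoint interiors. Hence $R\le2^d\alpha/|K|\le384^d$. All such $y$ therefore lie in $x+2\cdot384^dK$, which proves the claim.

*Step 6: filling the remaining levels.* Remove from $Q$ the set $\Omega_\delta$ and all points close to one of the $2N$ chosen points. Call the remainder $Q_0$. For large $m$,
$$|Q\setminus Q_0|\le\omega+CN\alpha\le\omega+Ct^2\le2\omega .$$

The close pairs in $Q_0\times Q_0$ have measure at most $2^d\alpha$. To see this, write such a pair as $(z+u,z-u)$, a change of variables with Jacobian $2^d$. Then $z\in Q$, $u\in M_\delta(z)$ and $|M_\delta(z)|<\alpha$.

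Each of the $2^d$ corner cubes of $Q$ of side $1/3$ meets $Q_0$ in volume at least $2\omega$. Draw $2m$ independent uniform points from each of these intersections. The expected number of close pairs is at most
$$(2m)^2(2\omega)^{-2}2^d\alpha=m.$$
Fix an outcome with at most $m$ close pairs, and delete a point from each such pair. Every corner retains at least $m$ points. For large $m$ we have $m-N\ge2^d$, so we may keep exactly $m-N$ points, including one from each corner. Make each a cluster, with weight $1/(8m)$.

The total weight $w$ so far is at most $1/4$. To obtain a configuration, we must add mass $1-w$ whose mean is a prescribed point of $[-1/6,1/6]^d$. A set with one point in each corner cube has this central cube in its convex hull. We can therefore supply the missing mass by increasing the weights of singleton clusters.

By (10), any two singletons have gap greater than $6\sigma$. A singleton and a point $x_A^\pm$ have gap greater than
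$$\delta\min\{1/(8m),\ \gamma|A|/W\}\ge6\sigma,$$
by (6) and (10). Lemma 2.1 gives (a), and Step 4 gives (b). $\square$

**Proof of Theorem 4.1** Put $F(x)=f(\mathbf 1+\rho x)$. If $f$ is strictly convex, Propositions A.3 and 3.2 give the result among deterministic quantizers.

For general $f$, apply Proposition A.3 to $F+\varepsilon\|x\|^2$ and let $\varepsilon\to0$. Along a subsequence, the cluster sizes and $i$ are constant, and the points, weights and $\tau$ converge. The total gap of each partition of the index set is continuous in these data and in $\varepsilon$. In the limit, the cluster partition still minimizes the total gap for $F$ and still satisfies (b). Proposition 3.2 applies again.

It remains to allow kernels. A kernel on a finite set is the average of the deterministic quantizers obtained by drawing each point's level independently. Also $D_f(q)$ is convex in the kernel, being a sum of perspectives of $f$. Hence the cluster quantizer is optimal among kernels, and an optimal kernel averages only optimal deterministic quantizers.

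If $f$ is strictly convex, each of these assigns the $m$ levels bijectively to the clusters. Changing the level of just one point destroys this property. So an optimal kernel is deterministic and induces the cluster partition. $\square$

We turn to the upper bounds. Both compare the gain from a specific new level with a general bound on the value of one more level. This strategy, and the pigeonhole argument in the next lemma, follow [GLP08, KT17].

**Lemma A.4.** *If $q$ is nearly optimal for $V$ and $q^+$ has $m+1$ levels, then $V(q^+)-V(q)\le C\lambda$. The same holds for the criterion $\mathbb E\|\bar\eta\|^2$.*

**Proof.** We may assume that all levels of $q^+$ have positive probability. Couple $U$ optimally with $q^+$. Let level $j$ have probability $w_j$ and posterior $a_j$, and let $v_j$ be the conditional mean of $U$ on it. Then
$$V(q^+)=\mathbb E\|U\|^2+\sum_jw_j\big(\|a_j+v_j\|^2-\|v_j\|^2\big).$$
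Merging levels $i$ and $j$, with $U$ unchanged, lowers this expression by at most
$$\frac{w_iw_j}{w_i+w_j}\,\|(a_i+v_i)-(a_j+v_j)\|^2 .$$
More than half of the levels have $w_j\le2/(m+1)$. The points $a_j+v_j$ lie in $[0,2]^d$, so two of these levels have points within distance $Cm^{-1/d}$. Merging them gives an $m$-level quantizer with value at least $V(q^+)-C\lambda$. Near optimality of $q$ finishes the proof. For the second criterion, take $U=0$. $\square$

**Proof of Proposition 4.2** Up to constants independent of $q$, the risk equals both $-\mathbb E\|\bar\eta\|^2$ and $\mathbb E\|\eta-\bar\eta\|^2$. Fix $e,\tau$ in (3), and let $r\in\{1,\frac12,\frac14,\dots\}$. Divide $\{\zeta\le0,\ r<\xi\le2r\}$ into at most $Cr^{1-d}$ events $S$, on each of which $\eta$ ranges over a set of diameter at most $r/2$.

On $S$ we have $\|\eta-\bar\eta\|\ge r$. Giving $S$ a new level therefore lowers the risk by at least $\frac34r^2\,\mathbb P(S)$. Lemma A.4 gives $\mathbb P(S)\le C\lambda/r^2$, so this scale contributes at most $C\lambda r^{-d}$ to $\mathbb E[\xi_+;\zeta\le0]$. Summing over $r\ge h$ gives
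$$\mathbb E[\xi_+;\zeta\le0]\le2h+C\lambda h^{-d}.$$
Take $h=\lambda^{1/(d+1)}=m^{-\beta}$ and apply Proposition 3.1. $\square$

For Theorem 5.2 we need some preparation. Let $q$ be nearly optimal for $V$. Delete levels of probability zero, and merge levels with equal posteriors. This changes neither $V(q)$ nor $\bar\eta$. Level $j$ now has probability $w_j>0$ and posterior $a_j$, and the $a_j$ are distinct. We use two published facts.

- [Bre91, AHA98] There are numbers $\phi_j$ such that the convex polytopes
$$K_j=\Big\{u\in[0,1]^d:\ \langle a_j,u\rangle-\phi_j=\max_i\big(\langle a_i,u\rangle-\phi_i\big)\Big\}$$
have volumes $w_j$. Drawing $U$ uniformly from $K_Z$ is an optimal coupling.
- [Grü60] A closed half-space containing the centroid of a convex body in $\mathbb R^d$ contains at least a fraction $(d/(d+1))^d>1/3$ of its volume.

Draw $U$ in this way, independently of $(X,Y)$ given $Z$. Let $v_j$ be the centroid of $K_j$.

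Fix $e$ and $\tau$ in (3). Use orthonormal coordinates whose last axis is $e$, and write $x=(x',x_d)$. When $d=1$, the component $x'$ is absent and a cube in $\mathbb R^0$ has volume one.

Call level $j$ *active* if $\zeta\le0$ on it and $\mathbb P(\xi>0\mid Z=j)>0$. For an active level, put
$$\Delta_j=\mathbb E[\eta\mid Z=j,\ \xi>0]-a_j .$$
Its last coordinate is positive. Divide the active levels into at most $2^{d-1}$ classes according to the signs of the coordinates of $\Delta_j'$. Fix one class $\mathcal J$. Reflect the first $d-1$ axes so that $\Delta_j'$ has nonnegative coordinates for all $j\in\mathcal J$.

Toss an independent fair coin, and define
$$E=\big\{Z\in\mathcal J,\ \xi>0,\ \langle\Delta_Z,U-v_Z\rangle\ge0,\ \text{heads}\big\}.$$
Conditional independence and the half-space inequality give
$$\mathbb E[\xi;E]\ge\tfrac16\,\mathbb E[\xi_+;Z\in\mathcal J],\qquad \mathbb P(E,\ Z=j)\le w_j/2.\tag{11}$$
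Finally, put $T=\bar\eta'+U'$ and $H=U_d$. We call $H$ the *height*.

**Lemma A.5.** *The pair $(T,H)$ has a density bounded by one.*

**Proof.** On $\{Z=j\}$, the pair has density one on $K_j+(a_j',0)$. It suffices to show that these translates have disjoint interiors.

Suppose interior points $u\in K_i$ and $\tilde u\in K_j$, with $i\ne j$, have the same image. Then $u-\tilde u=-(a_i'-a_j',0)$, so $\langle a_i-a_j,u-\tilde u\rangle\le0$. But the definition of the polytopes makes this inner product strictly positive. $\square$

The next lemma is the main step. It creates one new level and exchanges values of $U$ between two events.

**Lemma A.6.** *Let $S$ and $R$ be disjoint events of the form $E\cap\{(T,H)\in\cdot\,\}$, each of probability $s>0$. Suppose that $T$ lies in an axis-parallel cube of side $r$ on $S\cup R$. Suppose also that $H\le b$ on $S$ and $H\ge b+l$ on $R$, where $l\ge0$. Then $G=\mathbb E[\xi;S]$ satisfies*
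$$G^2/s+2lG\le C\lambda+8d\,r^2s .$$

**Proof.** Let $q^+$ output a new level on $S$, and output $Z$ otherwise. It is a Markov kernel with at most $m+1$ levels. We bound $V(q^+)$ from below in two stages.

First split each level along $S$. Put
$$\tilde\eta=\mathbb E[\eta\mid Z,1_S],\qquad D=\tilde\eta-\bar\eta,\qquad W=\tilde\eta+U.$$
For $j\in\mathcal J$, write $p_j=\mathbb P(S,Z=j)$ and $\theta_j=p_j/(w_j-p_j)$. Given $Z=j$ and $\xi>0$, the event $S$ depends only on $U$ and the coin. Hence, on level $j$,
$$D=\Delta_j\ \text{ on }S,\qquad D=-\theta_j\Delta_j\ \text{ off }S.$$
On all other levels $D=0$. Since $\mathbb E[D\mid Z]=0$, the definition of $E$ gives
$$\mathbb E\langle D,\bar\eta+U\rangle=\sum_{j\in\mathcal J}(1+\theta_j)\,\mathbb E\big[\langle\Delta_j,U-v_j\rangle;\ S,\ Z=j\big]\ge0 .$$
Therefore
$$\mathbb E\|W\|^2\ge V(q)+\mathbb E\|D\|^2.\tag{12}$$

Now merge the pieces of $S$. The posterior $\hat\eta$ of $q^+$ equals $\mathbb E[\eta\mid S]$ on $S$, and equals $\tilde\eta$ elsewhere. Define $\hat U$ as follows:

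- on $S$, take a fresh draw from the law of $U$ given $R$;
- on $R$, take a fresh draw from the law of $U$ given $S$;
- elsewhere, put $\hat U=U$.

Then $\hat U$ has the law of $U$, so $\hat W=\hat\eta+\hat U$ satisfies $V(q^+)\ge\mathbb E\|\hat W\|^2$. The variables $\hat W$ and $W$ have the same mean and agree outside $S\cup R$. We may thus subtract any constant from both when comparing their second moments.

*The first $d-1$ coordinates.* Write the cube as $z_0+[0,r]^{d-1}$, and put $z=z_0+2r\mathbf 1$. On $S\cup R$, every coordinate of $T-z$ lies in $[-2r,-r]$. Hence
$$\mathbb E\big[\langle T-z,D'\rangle;\ S\cup R\big]\le\sum_{j\in\mathcal J}r\|\Delta_j'\|_1\big(-p_j+2\theta_j\,\mathbb P(R,Z=j)\big)\le0 .$$
The last step holds because (11) gives $2\,\mathbb P(R,Z=j)\le w_j-p_j$. As $W'=T+D'$, we obtain
$$
\begin{aligned}
\mathbb E\|\hat W'\|^2-\mathbb E\|W'\|^2&\ge-\mathbb E\big[\|T-z+D'\|^2;\ S\cup R\big]\\
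&\ge-8d\,r^2s-\mathbb E\|D'\|^2.
\end{aligned}\tag{13}
$$

*The last coordinate.* Put $\tilde\xi=\tilde\eta_d-\tau$, $\hat\xi=\hat\eta_d-\tau$ and $\hat H=\hat U_d$. On $S$ we have $0<\tilde\xi\le D_d$ and $\hat\xi=G/s$. On $R$ we have $\hat\xi=\tilde\xi\le0$. Subtracting $\tau+b$ gives
$$\mathbb E\hat W_d^2-\mathbb EW_d^2=\mathbb E\big[(\hat\xi+\hat H-b)^2-(\tilde\xi+H-b)^2;\ S\cup R\big].$$
When we expand, the terms $(\hat H-b)^2$ and $(H-b)^2$ have equal integrals. The old cross term $\tilde\xi(H-b)$ is nonpositive on both $S$ and $R$. The new cross term $\hat\xi(\hat H-b)$ is nonnegative on $R$, and is at least $lG/s$ on $S$. Thus
$$\mathbb E\hat W_d^2-\mathbb EW_d^2\ge G^2/s+2lG-\mathbb ED_d^2.\tag{14}$$

Adding (12), (13) and (14) gives
$$V(q^+)-V(q)\ge G^2/s+2lG-8d\,r^2s .$$
Lemma A.4 completes the proof. $\square$

**Proof of Theorem 5.2** By Proposition 3.1 and (11), it suffices to show that $\mathbb E[\xi;E]\le Cm^{-2/d}$.

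The variable $T$ lies in a half-open cube of side $r_0=4+2\sqrt d$. Subdivide this cube dyadically. Generation $i$ consists of $2^{i(d-1)}\le Cr_i^{1-d}$ cubes of side $r_i=2^{-i}r_0$. Put
$$s_i=\lambda/r_i^2,\qquad l_i=s_i/r_i^{d-1}.$$

We exhaust $E$ in stages $i=0,1,\dots$. At stage $i$, for each cube of generation $i$, consider the remaining part of $E$ on which $T$ lies in that cube. Remove the portion of probability $2s_i$ that has the greatest heights, or remove all of it if less remains. This is possible because $H$ has no atoms. Since $s_i\to\infty$, the process ends after finitely many stages. Stage $0$ contributes at most $4s_0\le C\lambda$ to $\mathbb E[\xi;E]$.

Fix a cube of generation $i$, and let $S_*$ be the event removed from its children at stage $i+1$. Then
$$\mathbb P(S_*)\le2^{d-1}\cdot2s_{i+1}=2^{d+2}s_i .$$
Suppose $\mathbb P(S_*)>0$. Then stage $i$ removed the full probability $2s_i$ from this cube, above some height $b$, and $H\le b$ on $S_*$. Let $R_*$ be the upper half of that removed portion. By Lemma A.5, the lower half spans a range of heights of length at least $l_i$. Hence $H\ge b+l_i$ on $R_*$.

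Divide $S_*$ by height into at most $2^{d+2}$ events $S$, each of probability $s\le s_i$. Apply Lemma A.6 to each one separately, with a subset $R\subset R_*$ of the same probability. Since $r_i^2s\le\lambda$, we get $G^2/s_i+2l_iG\le C\lambda$. Therefore
$$\mathbb E[\xi;S_*]\le C\min\big\{\sqrt{\lambda s_i},\ \lambda/l_i\big\}=C\min\big\{\lambda/r_i,\ r_i^{d+1}\big\}.$$

Summing over cubes and generations gives
$$\mathbb E[\xi;E]\le C\lambda+C\sum_{i\ge0}\min\big\{\lambda r_i^{-d},\ r_i^2\big\}.$$
The terms decrease geometrically on both sides of the scale $r=\lambda^{1/(d+2)}$. The right side is thus at most $C\lambda^{2/(d+2)}=Cm^{-2/d}$. $\square$
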